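# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF THE CAUTIOUS PROJECTION BFGS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the global convergence theorem of Yuan, Zhao and Yu for the cautious projection BFGS algorithm. The objective is continuously differentiable with a bounded level set and, as in the original proof, the projected steps are assumed to decrease it sufficiently. Neither convexity nor a Lipschitz gradient is needed. If the gradients stayed away from zero, a truncated trace–log-determinant function of the BFGS matrices would eventually be nonincreasing. The eigenvalues would then stay in a compact subset of $(0,\infty)$, which the Wolfe conditions forbid. A one-dimensional example shows that the assumption on projected steps cannot be omitted.

**Key words** cautious BFGS; projection technique; nonconvex problems; global convergence; eigenvalue interlacing

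**2020 MR Subject Classification** 90C30; 90C26; 90C53; 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$, and consider

$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

The BFGS method searches from $x_j$ along $d_j=-B_j^{-1}g_j$, where $g_j=g(x_j)$. It revises the symmetric positive definite matrix $B=B_j$ from a step $s$ and a gradient difference $y$ by

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{1.2}$$

With a Wolfe line search, the method converges on smooth convex problems with bounded level sets [1], but it can fail on nonconvex ones [2]. Li and Fukushima [3] restored convergence for Lipschitz gradients by skipping some updates. Yuan et al. [4, 5] instead replaced unsuitable steps by projected ones. Mannel [6] proved convergence of a cautious limited-memory method for merely continuous gradients, using matrix bounds that depend on the memory size.

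Yuan, Zhao and Yu [7] combined skipping and projection in the cautious projection BFGS algorithm (CPBFGS). Their main result [7, Theorem 3.6] is that $\liminf\|g_j\|=0$ without a Lipschitz condition. Their proof, the only one known to us, invokes the theorem of Byrd and Nocedal [8] that a fixed fraction of the updates are well behaved. It then distinguishes cases according to the number of updates and the value of $\limsup\alpha_j$, where $\alpha_j$ is the step-size.

**Contributions** Assume that the level set is bounded and that projected steps give sufficient decrease (Assumptions 3.1–3.3).

⋆ We prove the theorem with one eventually monotone quantity. There is no counting of good iterations and no case distinction on the number of updates or on the step-sizes.

⋆ The proof controls the whole spectrum of $B_j$. This also closes a gap at projected steps in the original argument (Remark 2).

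⋆ Its last step gives $\|g_j\|\to0$ when $B_j$ and $B_j^{-1}$ are bounded, which is [7, Theorem 3.9].

The decrease assumption is used in the proof of [7, Theorem 3.6] but is missing from its statement. Section 4 shows that the theorem is false without it.

The ingredients of our proof are classical: the function $\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [8], an eigenvalue property of (1.2) due to Fletcher [9], and Wolfe's line search argument [10]. What we add is the observation that Fletcher's property applies to projected steps, and a truncation that makes it compatible with the Byrd–Nocedal function.

## 2 Motivation and Background of the Algorithm

Fix $0<\zeta_1<\zeta_2<1$, $0<\rho<\mu$ and $\alpha\ge0$. For a step-size $\alpha_j>0$, write

$$p_j=\alpha_jd_j,\qquad \delta_j=-g_j^Tp_j,\qquad y_j=g(x_j+p_j)-g_j,\qquad w_j=\|g_j\|^\alpha .$$

The weak Wolfe–Powell conditions read

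$$f(x_j+p_j)\le f(x_j)-\zeta_1\delta_j,\tag{2.1}$$

$$y_j^Tp_j\ge(1-\zeta_2)\delta_j.\tag{2.2}$$

In this notation the algorithm of [7] is the following.

**Algorithm 1 (CPBFGS)** Choose $x_0$ and a symmetric positive definite $B_0$. For $j=0,1,\dots$, while $g_j\ne0$:

1. Set $d_j=-B_j^{-1}g_j$, and find $\alpha_j>0$ satisfying (2.1) and (2.2).
2. If $\delta_j\ge\rho w_j\|p_j\|^2$, take the *ordinary step* $s_j=p_j$. Otherwise take the *projected step*
$$s_j=\frac{P_j}{\|y_j\|^2}\,y_j,\qquad P_j=\mu w_j\|p_j\|^2-\delta_j.\tag{2.3}$$
Set $x_{j+1}=x_j+s_j$.
3. Obtain $B_{j+1}$ from $B_j,s_j,y_j$ by (1.2) if
$$w_j\|p_j\|\le\|y_j\|\le M_j'\|p_j\|.\tag{2.4}$$
Otherwise set $B_{j+1}=B_j$.

In [7] the threshold $M'_j$ is $O(\|g_j\|^{-\alpha})$ or a large constant. We allow any thresholds with the following property, which both choices have:

$$\inf_j\|g_j\|>0\quad\Longrightarrow\quad\sup_jM'_j<\infty.\tag{2.5}$$

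The idea of the proof is that each kind of step has a useful collinearity. At an ordinary step, $B_js_j$ is parallel to $g_j$. So if $\delta_j$ is small and $\|g_j\|$ is not, an update lowers the Byrd–Nocedal function by a large amount. At a projected step, $y_j$ is parallel to $s_j$, so an update pulls all eigenvalues towards a single number. This may raise the Byrd–Nocedal function, but not once that function has been flattened near its minimum.

## 3 Global Convergence of CPBFGS

**Assumption 3.1** The set $S_0=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2** The gradient $g$ is continuous.

**Assumption 3.3** Every projected step taken by the algorithm satisfies

$$f(x_{j+1})\le f(x_j)-\zeta_1\delta_j.\tag{3.1}$$

**Remark 1** These are Assumptions 3.1–3.3 of [7]. The lower bound on $f$ and the bound on $\|g\|$ listed there follow from the compactness of $S_0$. Assumption 3.3 is worded in [7] as the existence of a suitable step-size, and is applied there to the step-size actually used. Section 4 shows that it has to be read in this way.

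**Lemma 3.4** Let $\sigma=\min\{(1-\zeta_2)\rho,\ \mu-\rho\}$. At every iteration of Algorithm 1, $B_j$ is positive definite, $\delta_j>0$, and

$$s_j^Ty_j\ge\sigma w_j\|p_j\|^2.\tag{3.2}$$

**Proof** If $B_j$ is positive definite, then $\delta_j=\alpha_jd_j^TB_jd_j>0$, and $y_j\ne0$ by (2.2). An ordinary step has $s_j^Ty_j\ge(1-\zeta_2)\delta_j\ge(1-\zeta_2)\rho w_j\|p_j\|^2$. A projected step has $s_j^Ty_j=P_j>(\mu-\rho)w_j\|p_j\|^2$. Since (1.2) preserves positive definiteness when $s^Ty>0$, induction finishes the proof. □

Write $\lambda_1(B)\le\dots\le\lambda_n(B)$ for the eigenvalues of $B$, and put

$$h(t)=t-\ln t,\qquad \psi(B)=\sum_{i=1}^nh(\lambda_i(B))=\operatorname{tr}B-\ln\det B .$$

The function $h$ is convex and positive on $(0,\infty)$, and tends to $+\infty$ at both ends.

Part (a) of the next lemma is the one-step estimate behind [8]; it appears in nearly this form in [11, proof of Lemma 2.3]. Part (b) is a special case of Fletcher's result [9]; see [12, Theorem 6.3]. We prove both.

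**Lemma 3.5** Let $B$ be symmetric positive definite, let $s^Ty>0$, and let $B_+$ be given by (1.2).

(a) $\displaystyle\psi(B_+)\le\psi(B)+\frac{\|y\|^2}{s^Ty}+\ln\frac{(s^TBs)^2}{\|Bs\|^2\,s^Ty}$.

(b) If $y=cs$, then $\lambda_i(B_+)$ lies between $\lambda_i(B)$ and $c$ for each $i$.

**Proof** (a) Put $u=\|Bs\|^2/s^TBs$. Substitute the standard identities [12, Section 6.4]

$$\operatorname{tr}B_+=\operatorname{tr}B-u+\frac{\|y\|^2}{s^Ty},\qquad \det B_+=\frac{s^Ty}{s^TBs}\det B$$

into $\psi(B_+)$, and use $-u\le-\ln u$.

(b) Let $\lambda_i=\lambda_i(B)$, and let $\nu_i$ be the eigenvalues of $C=B-Bss^TB/s^TBs$. Subtracting a positive semidefinite matrix of rank one makes the eigenvalues interlace [13, Section 4.3]:

$$\nu_1\le\lambda_1\le\nu_2\le\lambda_2\le\dots\le\nu_n\le\lambda_n .$$

Since $Cs=0$ and $\lambda_1>0$, the eigenvalue belonging to $s$ is $\nu_1=0$. Hence $B_+=C+c\,ss^T/\|s\|^2$ has eigenvalues $c,\nu_2,\dots,\nu_n$. Suppose that $c$ is the $k$-th of these in increasing order. For $i<k$ the $i$-th is $\nu_{i+1}\in[\lambda_i,c]$, and for $i>k$ it is $\nu_i\in[c,\lambda_i]$. □

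**Theorem 3.6** Under Assumptions 3.1–3.3, Algorithm 1 either stops at a stationary point or generates a sequence with

$$\liminf_{j\to\infty}\|g_j\|=0 .$$

**Proof** Suppose that the algorithm does not stop. By (2.1) and Assumption 3.3, inequality (3.1) holds for every $j$. So $x_j$ and $x_j+p_j$ lie in the compact set $S_0$, and $\delta_j\to0$.

Assume, for a contradiction, that $\|g_j\|\ge\epsilon>0$ for all $j$. Then $w_j\ge\epsilon^\alpha$, and by (2.5) there is $L>0$ with $M_j'\le L$ for all $j$.

*Step 1: the potential.* Put $c_j=\|y_j\|^2/s_j^Ty_j$. Whenever $B_j$ is updated, (2.4) and (3.2) give

$$c_j\le M:=\frac{L^2}{\sigma\epsilon^\alpha}.$$

If the step is also projected, then (2.3) and (2.4) give

$$y_j=c_js_j,\qquad c_j=\frac{\|y_j\|^2}{P_j}\ge\frac{w_j^2\|p_j\|^2}{\mu w_j\|p_j\|^2}\ge m:=\frac{\epsilon^\alpha}{\mu}.$$

Define

$$K=\max\{h(m),h(M)\},\qquad \phi(t)=\max\{h(t),K\},\qquad \Psi(B)=\sum_{i=1}^n\phi(\lambda_i(B)).$$

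The function $\phi$ is convex and takes its least value $K$ throughout $[m,M]$. Also $\psi\le\Psi\le\psi+nK$.

*Step 2: $\Psi(B_j)$ is eventually nonincreasing.* A skipped update changes nothing. At a projected update, Lemma 3.5(b) moves each eigenvalue towards $c_j$, which minimizes the convex function $\phi$. Hence $\Psi(B_{j+1})\le\Psi(B_j)$.

At an ordinary update we have $B_js_j=-\alpha_jg_j$, $s_j^TB_js_j=\alpha_j\delta_j$ and $s_j^Ty_j\ge(1-\zeta_2)\delta_j$. Thus Lemma 3.5(a) gives

$$\Psi(B_{j+1})-\Psi(B_j)\le nK+M+\ln\frac{\delta_j}{(1-\zeta_2)\epsilon^2}.$$

The right side is negative for large $j$, because $\delta_j\to0$.

It follows that $\Psi(B_j)$ is bounded above. Since $0<h(\lambda_i(B_j))\le\Psi(B_j)$, the eigenvalues of all the $B_j$ lie in one interval $[a,b]\subset(0,\infty)$.

*Step 3: the contradiction.* With $\kappa=a\epsilon/b$, the bound $\|g_j\|\le b\|d_j\|$ gives

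$$\delta_j=\alpha_jd_j^TB_jd_j\ge a\|d_j\|\,\|p_j\|\ge\kappa\|p_j\|.\tag{3.3}$$

Therefore $p_j\to0$, and so $y_j\to0$ by the uniform continuity of $g$ on $S_0$. But (2.2) and (3.3) give

$$\|y_j\|\ge(1-\zeta_2)\frac{\delta_j}{\|p_j\|}\ge(1-\zeta_2)\kappa>0,$$

a contradiction. □

In particular, the stopping test of [7], which compares $\|g_j\|$ with a positive tolerance, is met after finitely many iterations. Step 3 is the classical argument of Wolfe [10]; compare [6, Lemma 4.8 and Theorem 4.10].

**Remark 2** The Byrd–Nocedal theorem bounds $s_j^TB_js_j/\|s_j\|^2$ and $\|B_js_j\|/\|s_j\|$ for a fraction of the indices. In [7, (3.16)–(3.18)] these bounds are used with $d_j$ in place of $s_j$. That substitution is not justified at a projected step, where $s_j$ is parallel to $y_j$ and need not be parallel to $d_j$. Step 2 bounds $B_j$ in every direction and at every index, so the difficulty does not arise.

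**Remark 3** Theorem 3.6 remains true if Assumption 3.1 is weakened to the requirement that $f$ be bounded below and $g$ be bounded on $S_0$. Indeed, $\sum\delta_j<\infty$ by (3.1), and the proof up to (3.3) is unchanged. Hence $\sum\|p_j\|<\infty$. Since $w_j$ is bounded, $\rho w_j\|p_j\|^2\le\kappa\|p_j\|\le\delta_j$ for large $j$, so all late steps are ordinary. Then $x_j$ converges and $y_j=g_{j+1}-g_j\to0$, which gives the same contradiction.

The stronger conclusion of [7, Theorem 3.9] needs no further work.

**Theorem 3.7** Let Assumptions 3.1–3.3 hold, and let Algorithm 1 generate an infinite sequence. If the eigenvalues of all the $B_j$ lie in one interval $[a,b]\subset(0,\infty)$, then $\|g_j\|\to0$.

**Proof** As before, $\delta_j\to0$. If $\|g_j\|\ge\epsilon>0$ for infinitely many $j$, then Step 3, applied to those indices, gives a contradiction. □

## 4 A Numerical Example

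The following exact computation shows that Assumptions 3.1 and 3.2 alone do not imply Theorem 3.6. Take $n=1$, $f(x)=x^2$ and $x_0=\frac12$. Use the values

$$B_0=1,\qquad\zeta_1=0.2,\qquad\zeta_2=0.85,\qquad\rho=5,\qquad\mu=6$$

from the experiments of [7], with any $\alpha$ and any thresholds $M_j'$.

Suppose that $x_j=\pm\frac12$ and $B_j=1$. Then $w_j=1$ and $d_j=-2x_j$. The exact step-size $\alpha_j=\frac12$ satisfies (2.1) and (2.2), and gives

$$p_j=-x_j,\qquad y_j=-2x_j,\qquad \delta_j=\tfrac12<\tfrac54=\rho w_j|p_j|^2 .$$

The step is therefore projected, with $P_j=1$ and $s_j=y_j$. Hence $x_{j+1}=-x_j$, and $B_{j+1}=1$ whether or not the update is made. The iterates alternate between $\pm\frac12$, and $|g_j|=1$ for all $j$.

At each of these iterates, the step-size $\frac13$ would also satisfy (2.1) and (2.2). It would give $\delta_j=P_j=\frac13$ and a projected step to $0$, which satisfies (3.1). So the mere existence of a step-size satisfying (3.1) is not enough: the algorithm must use one.

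## 5 Conclusions

For a continuously differentiable objective with a bounded level set, and with sufficient decrease at projected steps, the global convergence of CPBFGS follows from the eventual monotonicity of a truncated Byrd–Nocedal function. The decrease assumption cannot be omitted. We have not revisited the local superlinear convergence result [7, Theorem 3.8].
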